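\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newenvironment{pf}{\noindent{\bf Proof}\hspace*{1em}}{\hfill\rule{7pt}{7pt}\par\vspace{0.1in}}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}
\title{On State Estimation with Bad Data:\\ An Elementary Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

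\begin{abstract}
In this paper, we revisit the error bound of Xu, Wang and Tang for estimating a state from linear measurements that contain sparse bad data and bounded noise. We prove the bound in three displayed lines by testing the residual against one sign vector. The harder part of their analysis is an explicit almost Euclidean constant for a random subspace, which rests on Gordon's ``escape-through-a-mesh'' theorem. We obtain the same constant from a one-variable integral that describes a cut by a single random hyperplane. No Gaussian comparison inequality, concentration theorem, net or Lagrange duality is used. The sign vector also yields their explicit error curve in closed form.
\end{abstract}

\section{Introduction}
In this paper, we are concerned with recovering a state $\x\in\R^m$ from $n>m$ linear measurements
\begin{equation}
\y=H\x+\e+\bv. \label{eq:model}
\end{equation}
The bad data $\e$ occupy at most $k$ coordinates but may be arbitrarily large, and the noise satisfies $\|\bv\|_2\le\epsilon$. One bad coordinate can ruin a least squares estimate. Cand\`es and Randall \cite{CR} therefore proposed a mixed $\ell_1$ and $\ell_2$ program, which they analyzed through restricted isometries.

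Xu, Wang and Tang \cite{XWT} analyzed a version of this program in three steps, which are retained in the later paper \cite{XWCT}. Their main theorem bounds the estimation error in terms of a balancedness constant $C$ and an almost Euclidean constant $\alpha$ of the range of $H$. They next compute an admissible $\alpha$ for Gaussian $H$, which they regard as their main contribution. Finally, they deduce a value of $C$ from $\alpha$.

We simplify all three steps without loss in $\alpha$ or in the error bound. The original proof of the main theorem is already elementary. It is a chain of triangle inequalities, as is customary for $\ell_1$ regression (see, for instance, \cite{KP}). We replace the chain by one linear inequality, in which the bad data cancel. The device is a subgradient of the $\ell_1$ norm, a standard tool in convex recovery \cite{BO,CRPW}. With it, the third step becomes the triangle inequality for angles.

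The larger saving is in the second step. That some $\alpha>0$ works is due to Kashin \cite{Kashin}, and there are short proofs by volume \cite{Szarek}. Symmetrization and contraction also give a quick bound for random sections, but lose a constant factor \cite{Vershynin}. The only earlier route we know to the constant of \cite{XWT} is through Gordon's theorem \cite{Gordon}, which depends on his Gaussian min--max inequality and on concentration of measure; see \cite{BSS} for a recent account. We instead cut by one random hyperplane at a time, and prove the required escape estimate from scratch.

The closest precedent for this argument is conic integral geometry. For a convex cone, the Crofton and Steiner formulas relate random sections to mixtures of chi-square laws \cite{ALMT,MT}; the two approaches are compared in \cite{AL}. The cone to be avoided here is not convex, so those formulas do not apply to it directly. Our calculation is of Kac--Rice type \cite{AW}. It uses a support function and its derivative, the same two quantities that Kabluchko \cite{Kabluchko} uses to study coverage by planar random convex sets. We have not seen Lemma~\ref{lem:cut}, or its iteration for nonconvex sets, elsewhere.

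Section~\ref{sec:linear} proves the main theorem and can be read on its own. Section~\ref{sec:alpha} derives the almost Euclidean constant. Section~\ref{sec:eval} evaluates the error bound, and Section~\ref{sec:num} lists some numerical values.

\section{The Decoding Error for Linear Systems}
\label{sec:linear}
In this section, $H$ is a fixed nonzero matrix and $\smin$ is its least nonzero singular value. We write $\w_K$ for the restriction of $\w$ to an index set $K$, and $\overline K$ for the complement of $K$. Let $(\hat\x,\hat\z)$ be any solution of
\begin{equation}
\min_{\x^*,\z}\ \|\y-H\x^*-\z\|_1\quad\text{subject to}\quad\|\z\|_2\le\epsilon.
\label{eq:program}
\end{equation}
If $H$ has a kernel, then (\ref{eq:program}) cannot determine the component of $\hat\x$ in it. In that case $\|\x-\hat\x\|_2$ has to be read modulo $\ker H$, both here and in \cite{XWT}. In either case, $\|H(\x-\hat\x)\|_2\ge\smin\|\x-\hat\x\|_2$.

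\begin{theorem}[Xu, Wang and Tang]
\label{thm:main}
Let $C>1$ and $0<\alpha\le1$. Assume that each $\w$ in the range of $H$ obeys
\begin{align}
C\|\w_K\|_1&\le\|\w_{\overline K}\|_1\quad\text{whenever }|K|\le k,\label{eq:bal}\\
\alpha\sqrt n\,\|\w\|_2&\le\|\w\|_1.\label{eq:ae}
\end{align}
Then
\begin{equation*}
\|\x-\hat\x\|_2\le\frac{2(C+1)}{\smin\,\alpha\,(C-1)}\,\epsilon.
\end{equation*}
\end{theorem}

\begin{pf}
Put $\w=H(\x-\hat\x)$ and $K=\operatorname{supp}\e$. Choose $\bs\in\{-1,1\}^n$ with the signs of $\e$ on $K$ and the signs of $\w$ off $K$ (either sign for a zero). The optimal residual is $\br=\e+\w+\bv-\hat\z$, and the feasible pair $(\x,\bv)$ has residual $\e$. Hence
\begin{equation*}
\bs^T\br\le\|\br\|_1\le\|\e\|_1=\bs^T\e.
\end{equation*}
Cancelling $\bs^T\e$ gives
\begin{equation}
\bs^T\w\le\bs^T(\hat\z-\bv)\le2\sqrt n\,\epsilon.\label{eq:key}
\end{equation}
On the other hand, (\ref{eq:bal}) says that $\|\w_K\|_1\le\|\w\|_1/(C+1)$, so
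\begin{equation*}
\bs^T\w\ge\|\w\|_1-2\|\w_K\|_1\ge\frac{C-1}{C+1}\|\w\|_1.
\end{equation*}
By (\ref{eq:ae}), $\|\w\|_1\ge\alpha\sqrt n\,\smin\|\x-\hat\x\|_2$, and the bound follows.
\end{pf}

Note that (\ref{eq:key}) uses neither hypothesis on $H$. We return to it in Section~\ref{sec:eval}, once we have a value for $\alpha$.

\section{The Almost Euclidean Constant}
\label{sec:alpha}
In this section, $H$ has independent $N(0,1)$ entries. Its range is a uniformly distributed $m$-dimensional subspace. By rotation invariance, it has the law of
\begin{equation}
Y=\ba_1^\perp\cap\dots\cap\ba_{n-m}^\perp,\label{eq:Y}
\end{equation}
where the $\ba_j$ are independent standard Gaussian vectors in $\R^n$. We want $Y$ to miss every unit vector of small $\ell_1$ norm.

Let $S=-S$ be a nonempty compact set of unit vectors. Its support function
\begin{equation*}
h_S(\bg)=\max_{\w\in S}\w^T\bg
\end{equation*}
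is a seminorm. It is at most $\|\bg\|_2$, and it is positive almost everywhere. Being convex, it is also differentiable almost everywhere. A maximizing $\w$ is a subgradient, so wherever the gradient exists, it is the maximizing \emph{unit} vector.

The following identity controls the effect of one hyperplane. When $S$ is the whole sphere, it says that a chi-square variable loses one degree of freedom. The point is that the same factor appears for every $S$.

\begin{lemma}
\label{lem:cut}
Let $\bg,\ba$ be independent standard Gaussian vectors. Put $X=h_S(\bg)$ and $R=\inf_{t\in\R}h_S(\bg+t\ba)$. Then, for every $\lambda<1/2$,
\begin{equation}
\E\,e^{\lambda R^2}=\sqrt{1-2\lambda}\;\E\,e^{\lambda X^2}.\label{eq:cut}
\end{equation}
\end{lemma}

\begin{pf}
Since $0\le R\le X\le\|\bg\|_2$, both sides are analytic on $\operatorname{Re}\lambda<1/2$. It therefore suffices to take $\lambda=-\mu$ with $\mu>0$.

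Almost surely, the nonnegative convex function $f(t)=h_S(\bg+t\ba)$ tends to infinity as $|t|\to\infty$. Thus $e^{-\mu f^2}$ rises from $0$ to $e^{-\mu R^2}$ and then falls back to $0$. Taking half of its total variation, we get
\begin{equation}
e^{-\mu R^2}=\mu\int_\R f(t)\,|f'(t)|\,e^{-\mu f(t)^2}\,dt.\label{eq:tv}
\end{equation}

Fix $t$ and put $\rho=\sqrt{1+t^2}$. The vectors $\bb=(\bg+t\ba)/\rho$ and $\bc=(\ba-t\bg)/\rho$ are independent standard Gaussians, and $\ba=(t\bb+\bc)/\rho$. With $\w=\nabla h_S(\bb)$ and $Z=\w^T\bc$, we have almost surely
\begin{equation*}
f(t)=\rho\,h_S(\bb),\qquad f'(t)=\w^T\ba=\frac{t\,h_S(\bb)+Z}{\rho}.
\end{equation*}
Since $\w$ is a unit vector determined by $\bb$, the variable $Z$ is $N(0,1)$ and independent of $\bb$. Also, $h_S(\bb)$ has the law of $X$.

Now take expectations in (\ref{eq:tv}), use Tonelli's theorem, and substitute $\tau=tX$. With $Z$ independent of $X$, this gives
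\begin{align*}
\E\,e^{-\mu R^2}
&=\mu\,\E\int_\R X\,|tX+Z|\,e^{-\mu(1+t^2)X^2}\,dt\\
&=\E\,e^{-\mu X^2}\cdot\mu\int_\R\E|\tau+Z|\,e^{-\mu\tau^2}\,d\tau.
\end{align*}
The last factor is $\sqrt{\pi\mu}$ times the mean absolute value of an $N(0,1+\frac1{2\mu})$ variable. It therefore equals $\sqrt{1+2\mu}$.
\end{pf}

Iterating the lemma gives the estimate that takes the place of Gordon's theorem.

\begin{corollary}
\label{cor:escape}
For $Y$ as in (\ref{eq:Y}) and $0<\lambda<1/2$,
\begin{equation*}
P(Y\cap S\ne\emptyset)\le(1-2\lambda)^{(n-m)/2}\;\E\,e^{\lambda h_S(\bg)^2}.
\end{equation*}
\end{corollary}

\begin{pf}
Put $\Phi(S)=\E\,e^{\lambda h_S(\bg)^2}\ge1$ for nonempty $S$, and $\Phi(\emptyset)=0$. If $\w\in S\cap\ba^\perp$, then $\w^T\bg=\w^T(\bg+t\ba)$ for all $t$, so $\w^T\bg\le R$. Lemma~\ref{lem:cut} therefore gives
\begin{equation*}
\E\,\Phi(S\cap\ba^\perp)\le\sqrt{1-2\lambda}\;\Phi(S),
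\end{equation*}
which also holds for $S=\emptyset$. The section $S\cap\ba^\perp$ is again a compact symmetric set of unit vectors. We may thus apply the inequality $n-m$ times, conditioning each time on the earlier hyperplanes. Finally, $P(Y\cap S\ne\emptyset)\le\E\,\Phi(Y\cap S)$.
\end{pf}

We can now derive the constant. For $u\ge0$ and $Z\sim N(0,1)$, define $p(u)>0$ by
\begin{align*}
p(u)^2&=\E\,(|Z|-u)_+^2\\
&=(1+u^2)\operatorname{erfc}(u/\sqrt2)-\sqrt{2/\pi}\;u\,e^{-u^2/2}.
\end{align*}

\begin{theorem}
\label{thm:alpha}
Let $0<\delta<1$ and $\alpha>0$, and assume that
\begin{equation}
p(u)+\alpha u<\sqrt{1-\delta}\quad\text{for some }u\ge0.\label{eq:cond}
\end{equation}
Then there is $c_0=c_0(\alpha,\delta)>0$ such that, for all $n$ and all $m\le\delta n$, the range of $H$ satisfies (\ref{eq:ae}) with probability at least $1-e^{-c_0n}$.
\end{theorem}

\begin{pf}
Let $S$ consist of the unit vectors with $\|\w\|_1\le\alpha\sqrt n$. We may assume that $S\neq\emptyset$. Write $p=p(u)$, $q=\alpha u$ and $A^2=\sum_i(|g_i|-u)_+^2$, with $A\ge0$. From $|g_i|\le(|g_i|-u)_++u$ we get $h_S(\bg)\le A+q\sqrt n$. By the Cauchy--Schwarz inequality,
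\begin{equation*}
h_S(\bg)^2\le(p+q)\Big(\frac{A^2}{p}+qn\Big)=\sum_{i=1}^n\xi_i,
\end{equation*}
where $\xi_i=(p+q)\big((|g_i|-u)_+^2/p+q\big)$. The $\xi_i$ are i.i.d.\ with mean $(p+q)^2$. They are bounded by a multiple of $1+g_i^2$, so their moment generating function is finite near $0$. Corollary~\ref{cor:escape} gives
\begin{equation*}
P(Y\cap S\ne\emptyset)\le\Big[(1-2\lambda)^{(1-\delta)/2}\,\E\,e^{\lambda\xi_1}\Big]^n.
\end{equation*}
At $\lambda=0$, the bracket equals $1$ and has derivative $(p+q)^2-(1-\delta)<0$. It is therefore less than $1$ for a small $\lambda>0$ that does not depend on $n$.
\end{pf}

Condition (\ref{eq:cond}) is exactly the condition $g(\alpha)<\sqrt{1-\delta}$ of \cite[Section III]{XWT}. We thus recover their whole curve,
\begin{equation*}
\alpha^*(\delta)=\sup_{u>0}\frac{\sqrt{1-\delta}-p(u)}{u},
\end{equation*}
in the sense that every positive $\alpha<\alpha^*(\delta)$ is admissible. Splitting $|g_i|$ at the level $u$ is the familiar soft-thresholding bound \cite{Stojnic,CRPW}, which \cite{XWT} reaches by Lagrange duality.

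\section{Evaluating the Error Bound}
\label{sec:eval}
It remains to bound the error in terms of $\alpha$ and the fraction of bad data. That almost Euclidean subspaces permit sparse recovery is well known \cite{KT}. Inequality (\ref{eq:key}) lets us quantify this without computing $C$.

\begin{theorem}
\label{thm:angle}
Assume that the range of $H$ satisfies (\ref{eq:ae}) with $0<\alpha\le1$, and that $k\le\kappa n$, where $\kappa<\kappa_0:=(1-\sqrt{1-\alpha^2})/2$. Then
\begin{equation*}
\|\x-\hat\x\|_2\le\frac{2\epsilon}{\smin\,\gamma},
\end{equation*}
where $\gamma=\cos\big(\arccos\alpha+\arccos(1-2\kappa)\big)>0$.
\end{theorem}

\begin{pf}
Take $\w$, $K$ and $\bs$ as in the proof of Theorem~\ref{thm:main}; we may assume that $\w\ne0$. Let $\bs'\in\{-1,1\}^n$ be a sign vector of $\w$ that agrees with $\bs$ off $K$. The angle between $\w$ and $\bs'$ is at most $\arccos\alpha$, by (\ref{eq:ae}). The angle between $\bs'$ and $\bs$ is at most $\arccos(1-2\kappa)$. These two bounds sum to less than $\pi/2$, because $\kappa<\kappa_0$. Hence $\bs^T\w\ge\gamma\sqrt n\,\|\w\|_2$, and (\ref{eq:key}) finishes the proof.
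\end{pf}

This is the bound evaluated in \cite[Section IV]{XWT}. There, $C$ is determined by the largest $\beta=1/(C+1)$ such that
\begin{equation*}
\frac{\beta^2}{\kappa}+\frac{(1-\beta)^2}{1-\kappa}=1+\frac{(\beta-\kappa)^2}{\kappa(1-\kappa)}\le\frac1{\alpha^2}.
\end{equation*}
For this $\beta$,
\begin{equation*}
\alpha\frac{C-1}{C+1}=\alpha(1-2\kappa)-2\sqrt{\kappa(1-\kappa)(1-\alpha^2)}=\gamma.
\end{equation*}

To put a number on $\smin$, we quote the same fact as \cite{XWT}. If $H$ has independent $N(0,1)$ entries and $m/n\to\delta\in(0,1)$, then $\smin/\sqrt n\to1-\sqrt\delta$ in probability \cite{Silverstein}. This fact is used only in the next corollary.

\begin{corollary}
Let $H$ be Gaussian with $m/n\to\delta\in(0,1)$. Let $\alpha$ satisfy (\ref{eq:cond}), and fix $0\le\kappa<\kappa_0$ and $\eta>0$. With probability tending to one,
\begin{equation*}
\|\x-\hat\x\|_2\le(1+\eta)\,\frac{\varpi\,\epsilon}{\sqrt n},\qquad\varpi=\frac{2}{(1-\sqrt\delta)\,\gamma},
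\end{equation*}
simultaneously for all $\x$, all $\e$ with at most $\kappa n$ nonzero entries, and all $\bv$ with $\|\bv\|_2\le\epsilon$.
\end{corollary}

\begin{pf}
The strict inequality (\ref{eq:cond}) persists when $\delta$ is slightly increased, so Theorem~\ref{thm:alpha} applies for large $n$. Combine it with Theorem~\ref{thm:angle} and the limit of $\smin/\sqrt n$.
\end{pf}

\section{Numerical Values}
\label{sec:num}
A single value of $u$ certifies a value of $\alpha$ through (\ref{eq:cond}). Table~\ref{tab:values} gives three examples. The middle row is the constant $\alpha=0.332$ of \cite{XWT}. That paper quotes the sparsity $0.0289$ alongside it. Its formula for the threshold coincides with our $\kappa_0$, which is about $0.0284$ for this $\alpha$.

\begin{table}[h]
\centering
\caption{Admissible $\alpha$, with rounded values of $p(u)$, $\kappa_0$ and $\varpi$}
\label{tab:values}
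\begin{tabular}{cccccc}
\hline
$\delta$ & $u$ & $p(u)$ & $\alpha$ & $\kappa_0$ & $\varpi$ at $\kappa=0.005$\\
\hline
$1/4$ & $0.85$ & $0.4565$ & $0.481$ & $0.0616$ & $11.3$\\
$1/2$ & $1.27$ & $0.2844$ & $0.332$ & $0.0284$ & $34.9$\\
$3/4$ & $1.80$ & $0.1431$ & $0.198$ & $0.0099$ & $259$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
In this paper, we reproved the error bound of Xu, Wang and Tang and its explicit form for Gaussian measurements. The bounds are theirs, and our contribution is the proofs. One sign vector gives both the main theorem and the dependence on the amount of bad data. One total variation integral, applied once for each hyperplane, gives the almost Euclidean constant without Gordon's theorem.

\begin{thebibliography}{99}
\bibitem{XWT} W. Xu, M. Wang and A. Tang, ``On state estimation with bad data detection,'' in \emph{Proc. 50th IEEE Conf. Decision and Control}, 2011.

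\bibitem{XWCT} W. Xu, M. Wang, J. Cai and A. Tang, ``Sparse error correction from nonlinear measurements with applications in bad data detection for power networks,'' arXiv:1112.6234.

\bibitem{CR} E. J. Cand\`es and P. A. Randall, ``Highly robust error correction by convex programming,'' \emph{IEEE Trans. Inform. Theory}, vol. 54, 2008.

\bibitem{KP} S. Karmalkar and E. Price, ``Compressed sensing with adversarial sparse noise via L1 regression,'' arXiv:1809.08055.

\bibitem{BO} M. Burger and S. Osher, ``Convergence rates of convex variational regularization,'' \emph{Inverse Problems}, vol. 20, 2004.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol. 12, 2012.

\bibitem{Kashin} B. S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 41, 1977.

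\bibitem{Szarek} S. J. Szarek, ``On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$,'' \emph{Bull. Acad. Polon. Sci.}, vol. 26, 1978.

\bibitem{Vershynin} R. Vershynin, ``Estimation in high dimensions: a geometric perspective,'' arXiv:1405.5103.

\bibitem{Gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988.

\bibitem{BSS} A. S. Bandeira, A. Singer and T. Strohmer, \emph{Mathematics of Data Science}, arXiv:2607.11938, Section 13.4.

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, ``Living on the edge: phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol. 3, 2014.

\bibitem{MT} M. B. McCoy and J. A. Tropp, ``From Steiner formulas for cones to concentration of intrinsic volumes,'' arXiv:1308.5265.

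\bibitem{AL} D. Amelunxen and M. Lotz, ``Gordon's inequality and condition numbers in conic optimization,'' arXiv:1408.3016.

\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{Kabluchko} Z. Kabluchko, ``Coverage probability of the planar Brownian convex hull,'' arXiv:2609.21687.

\bibitem{Stojnic} M. Stojnic, ``Various thresholds for $\ell_1$-optimization in compressed sensing,'' arXiv:0907.3666.

\bibitem{KT} B. S. Kashin and V. N. Temlyakov, ``A remark on compressed sensing,'' \emph{Math. Notes}, vol. 82, 2007.

\bibitem{Silverstein} J. W. Silverstein, ``The smallest eigenvalue of a large dimensional Wishart matrix,'' \emph{Ann. Probab.}, vol. 13, 1985.
\end{thebibliography}

\end{document}
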